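# A DIFFERENTIABLE EXACT PENALTY FUNCTION FOR AND/OR COMBINATIONS OF REGULAR CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We extend the multiplier method of Glad and Polak to arbitrary and/or combinations of smooth equations and weak inequalities. The penalty function is continuously differentiable and is given in closed form. On compact sets where a constraint qualification holds, and for all large penalties, its local minimizers are exactly the local solutions. Its stationary points there are exactly the feasible points whose multipliers obey a sign rule, which for complementarity constraints is C-stationarity. For constraints with a matroid structure and a compact, regular feasible set, we show that no differentiable exact penalty method can omit such a point, provided that it is nondegenerate and is the only weakly stationary point with its objective value.

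## 1. INTRODUCTION

Fletcher [5] obtained a differentiable exact penalty function for equality constraints by substituting a multiplier formula into the augmented Lagrangian. Glad and Polak [6] found a smooth formula that also covers inequalities, together with a test that decides when the penalty is large enough. The theory of such functions was developed further by Di Pillo and Grippo [3].

The Glad-Polak formula has a feature which these works do not use. The constraint values enter it only through their squares, so it does not depend on which side of a constraint is feasible. It therefore gives the right multipliers for *any* combination of the conditions $g_j\le 0$, $g_j\ge 0$, $g_j=0$ by "and" and "or". We ask whether the rest of the method can be made equally general, and which points must then be stationary. The question covers complementarity, vanishing, switching and cardinality constraints.

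The augmented Lagrangian of [6] will not serve, since it would contain the squared distance to a nonconvex set, which is not differentiable. Nondifferentiable exact penalties are known for several of these problems [13], [17]. For complementarity constraints one can also penalize the product of the two functions, which is exact near suitable strongly stationary points [9], [15]. However, consider

$$\min\{\tfrac12(x_1-1)^2+\tfrac12(x_2-1)^2 \mid x\ge 0,\ x_1x_2=0\}.$$

With the penalty $c\,x_1x_2$, the infeasible point $x_1=x_2=1/(1+c)$ is stationary for every $c$. The recent methods in [18], [19] use Lasry-Lions smoothing. The latter needs weaker constraint qualifications than ours, but both reach stationary points only as limits along a sequence of subproblems. Even for complementarity constraints, we know of no earlier differentiable penalty function that is free of infeasible stationary points near the feasible set for a finite penalty.

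We construct such a function for every and/or combination. We require that the gradients of the vanishing $g_j$ be linearly independent, and that a measure of violation have no infeasible stationary point in the region considered. Near the feasible set, the second requirement follows from the first. On compact sets of such points we identify the stationary points and show that the test of [6] limits the penalty (Theorem 1). We also prove exactness for local and global minimizers (Theorem 2). Neither result needs strict complementarity or a second order condition. Theorem 3 is the minimality result stated in the abstract.

Our sign rule unifies notions which were singled out, one class at a time, by Morse theory [4], [10], [11], [12]; the general framework is that of [7]. The proof of Theorem 3 combines the idea of those works with the stability of essential critical values [2] and a known property of matroids [1].

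## 2. THE PROBLEM AND THE PARTS OF THE ALGORITHM

The elements of $\{\pm1,\dots,\pm m\}$ will be called *literals*. For $y\in\mathbb R^m$ we put $y_{-j}\triangleq-y_j$. A *clause* is a nonempty set of literals containing no pair $j,-j$. Given $f:\mathbb R^n\to\mathbb R$, $g:\mathbb R^n\to\mathbb R^m$ and a nonempty family $\mathcal C$ of clauses, we study

$$\min\{f(x)\mid g(x)\in D\},\qquad D\triangleq\{y\mid \min_{v\in C}y_v\le0\ \ \forall C\in\mathcal C\}.\tag{1}$$

Every nontrivial and/or combination takes this form when written in conjunctive normal form. Membership in $D$ depends only on the signs of the components, and is preserved when a component is replaced by zero.

**Notation:** We write $X$ for the feasible set, $J(x)$ for the Jacobian of $g$, and $\xi_+$ for $\max\{\xi,0\}$. A vector $y$ *violates* $C$ if $y_v>0$ for all $v\in C$. The largest size of a clause is $k$, and the largest number of clauses containing one literal is $\ell$. The vector $e_v$ is defined by $\langle e_v,y\rangle=y_v$, and $\partial_v$ is the derivative with respect to $y$ along $e_v$. □

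**Assumption 1:** Throughout, $f$ and $g$ are of class $C^2$. □

**Definition 1:** A point $x\in X$ is *weakly stationary* if for some $\lambda\in\mathbb R^m$

$$\nabla f(x)+J(x)^T\lambda=0,\qquad \lambda_jg_j(x)=0\quad\forall j.\tag{2}$$

It is a *T-point* if, in addition, every literal $v$ with $\lambda_v>0$ belongs to a clause $C$ such that

$$g_w(x)\ge0\ \text{ and }\ \lambda_w\ge0\qquad\forall w\in C.\tag{3}$$

It is *strongly stationary* if (2) holds and every such $v$ belongs to a clause $C$ with $g_w(x)>0$ for all $w\in C\setminus\{v\}$. □

Strongly stationary points are T-points. The table shows the meaning of (3) when the functions listed all vanish.

| Constraint | Clauses | Rule (3) |
|---|---|---|
| $g_1\le0$ | $\{1\}$ | $\lambda_1\ge0$ |
| $g_1=0$ | $\{1\},\{-1\}$ | no restriction |
| $g_1\le0$ or $g_2\le0$ | $\{1,2\}$ | $\lambda_1,\lambda_2\ge0$ |
| $g_1,g_2\ge0,\ g_1g_2=0$ | $\{-1\},\{-2\},\{1,2\}$ | $\lambda_1\lambda_2\ge0$ |
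| $g_1\ge0,\ g_1g_2\le0$ | $\{-1\},\{1,2\}$ | $\lambda_2\ge0,\ \lambda_1\lambda_2\ge0$ |
| $g_1g_2=0$ | the four sets $\{\pm1,\pm2\}$ | no restriction |

Thus we recover Kuhn-Tucker points, the C-stationary points of [16], and the T-stationary points of [4], from which we take the name.

To measure infeasibility we use the soft minimum

$$\omega(\xi_1,\dots,\xi_q)\triangleq\Big(\sum_i\xi_i^{-2}\Big)^{-1/2}\ \text{ if all }\xi_i>0,\qquad \omega\triangleq0\ \text{ otherwise}.$$

On the open positive orthant it satisfies

$$q^{-1/2}\min_i\xi_i\le\omega\le\min_i\xi_i,\quad \frac{\partial\omega}{\partial\xi_i}=\frac{\omega^3}{\xi_i^3},\quad \sum_i\frac{\partial\omega}{\partial\xi_i}\le1,\quad\sum_i\xi_i\frac{\partial\omega}{\partial\xi_i}=\omega.\tag{4}$$

Let

$$P(y)\triangleq k^2\sum_{C\in\mathcal C}\omega\big((y_v)_{v\in C}\big)^2.\tag{5}$$

This function vanishes exactly on $D$. It is differentiable by Lemma 1 below.

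**Definition 2:** A point $x\in\mathbb R^n$ is *regular* if (i) the vectors $\nabla g_j(x)$ with $g_j(x)=0$ are linearly independent, and (ii) either $x\in X$ or $\nabla(P\circ g)(x)\ne0$. □

For an ordinary nonlinear program, Assumption 2 of [6] makes every point regular.

We take the multiplier formula from [6] without change:

$$\lambda(x)\triangleq-M(x)^{-1}J(x)\nabla f(x),\qquad M\triangleq JJ^T+G,\qquad G\triangleq\operatorname{diag}(g_j^2).\tag{6}$$

**Proposition 1** (cf. [6]): Near a regular point, $M$ is positive definite and $\lambda(\cdot)$ is of class $C^1$. If $x$ is regular and $\lambda$ satisfies (2), then $\lambda=\lambda(x)$.

**Proof:** We have $\langle z,Mz\rangle=\|J^Tz\|^2+\sum_jg_j^2z_j^2$. At a regular point this vanishes only for $z=0$. Finally, (2) gives $M\lambda=-J\nabla f$. □

The new part of the method is a function of $(y,\mu)\in\mathbb R^m\times\mathbb R^m$. Put

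$$\beta\triangleq2k^2\ell,\qquad\epsilon\triangleq\frac1{4k\ell(1+\beta)^2},\qquad\varphi(\xi,s)\triangleq\int_0^\xi(s-|\tau|)_+\,d\tau.$$

For each clause $C$ and each literal $v$, let

$$\sigma_C\triangleq\Big(\sum_{w\in C}(-y_w-\mu_w)_+^2\Big)^{1/2},\qquad s_v\triangleq\epsilon\,\omega\big(\mu_v,(\sigma_C)_{C\ni v}\big).\tag{7}$$

Note that $0\le s_v\le\epsilon(\mu_v)_+$. Summing over all $2m$ literals, we define

$$\Phi(y,\mu)\triangleq P(y)+\sum_v\big[\varphi(y_v,\mu_v)-\varphi(y_v,s_v)\big],\qquad a\triangleq\nabla_y\Phi-\mu.\tag{8}$$

The penalty function and the test function are

$$F(x,c)\triangleq f(x)+c\,\Phi\big(g(x),\lambda(x)/c\big),\qquad t(x,c)\triangleq-\|\nabla_xF(x,c)\|^2+\frac1c\|a\|^2.\tag{9}$$

Whenever $x$ and $c$ are given, functions of $(y,\mu)$ are evaluated at $(g(x),\lambda(x)/c)$.

The terms $\varphi(y_v,\mu_v)$ cancel the slope of $f$ at every weakly stationary point. The terms $\varphi(y_v,s_v)$ restore a part of that slope exactly where (3) fails.

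**Lemma 1:** $P$ and $\Phi$ are differentiable with Lipschitz gradients. The gradient of $\Phi$ is given by the chain rule, with the terms involving $\nabla s_v$ omitted where $s_v=0$.

**Proof:** Write $C^{1,1}$ for the class of functions with a globally Lipschitz gradient. The derivatives

$$\varphi_\xi=(s-|\xi|)_+,\qquad\varphi_s=\operatorname{sgn}(\xi)\min\{|\xi|,s_+\}\tag{10}$$

are Lipschitz, so $\varphi\in C^{1,1}$. On the open orthant, the first derivatives $2\omega^4/\xi_i^3$ of $\omega^2$ are at most $2\omega$, and hence tend to zero at the boundary. The second derivatives $8\omega^6/(\xi_i\xi_j)^3-6\delta_{ij}\omega^4/\xi_i^4$ are bounded. Hence $\omega^2$ and $P$ are in $C^{1,1}$.

Suppose that $\sigma\ge0$ and $\sigma^2\in C^{1,1}$. The usual gradient bound for nonnegative $C^{1,1}$ functions gives $\|\nabla\sigma^2\|\le K\sigma$, so $\sigma$ is Lipschitz.

Now let $H\in C^{1,1}$. For each argument $\xi_i$ of $H$, substitute either a linear function or, if $|\partial H/\partial\xi_i|\le K|\xi_i|$, such a function $\sigma$. Where $\sigma=0$, the corresponding partial derivative of $H$ vanishes. Since $\sigma$ is Lipschitz, the chain rule holds there with that term omitted. Elsewhere the term is $\theta z/\sigma$, where $\theta=\partial H/\partial\xi_i$ and $z=\frac12\nabla\sigma^2$ are Lipschitz. The map $(\theta,z,\sigma)\mapsto\theta z/\sigma$, extended by zero at the origin, is Lipschitz on the convex cone $\{|\theta|,\|z\|\le K\sigma\}$. Hence the composition is in $C^{1,1}$.

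Since $\sigma_C^2\in C^{1,1}$, this rule with $H=\omega^2$ gives $s_v^2\in C^{1,1}$. A second application, with $H=\varphi$, finishes the proof. □

Consequently $F(\cdot,c)$ is of class $C^1$ near regular points, and

$$\nabla_xF=\nabla f+J^T\lambda+cJ^Ta+\Big(\frac{\partial\lambda}{\partial x}\Big)^T\nabla_\mu\Phi.\tag{11}$$

If $f$ and $g$ are of class $C^3$, this gradient is locally Lipschitz.

We use these functions in the scheme of [6], [14]. Let $A(\cdot,c)$ be an iteration map for minimizing $F(\cdot,c)$, such as the Armijo gradient method. We require that, for fixed $c$, all accumulation points of its iterates be stationary whenever the iterates stay in a compact set of regular points.

**Algorithm**

*Data:* $x^0\in\mathbb R^n$, $c>0$, $i=0$.

*Step 1:* While $t(x^i,c)>0$, replace $c$ by $2c$.

*Step 2:* If $\nabla_xF(x^i,c)=0$, stop. Otherwise choose $x^{i+1}\in A(x^i,c)$, increase $i$ by one and return to Step 1. □

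## 3. STATIONARY POINTS AND THE TEST FUNCTION

We compare $a$ with the residual $r\triangleq\max\{p,b,s\}$, where

$$p\triangleq\max_{C\in\mathcal C}\,(\min_{w\in C}y_w)_+,\qquad b\triangleq\max_jb_j,\quad b_j\triangleq\min\{|y_j|,|\mu_j|\},\qquad s\triangleq\max_vs_v.$$

Note that $b,s\le\|\mu\|$. When $b=0$, the inequality $y_w+\mu_w\ge0$ means that both terms are nonnegative. Hence, by (7) and Proposition 1, for any regular $x$ and any $c>0$,

$$x\text{ is a T-point}\iff r=0\ \text{ and }\ \nabla f(x)+J(x)^T\lambda(x)=0.\tag{12}$$

For an index $j$, let $v\in\{j,-j\}$ be a literal with $\mu_v\ge0$. The opposite literal contributes nothing to (8). Thus $\Phi=P+\sum_j\Phi_j$, with

$$\Phi_j\triangleq\int_0^{y_v}\big[(\mu_v-|\tau|)_+-(s_v-|\tau|)_+\big]\,d\tau.$$

The integrand lies between $0$ and $(\mu_v-|\tau|)_+$. Therefore

$$\Phi_j\text{ lies between }0\text{ and }\operatorname{sgn}(y_j\mu_j)\big(|\mu_j|b_j-\tfrac12b_j^2\big),\qquad|\Phi_j|\le\tfrac12\mu_j^2.\tag{13}$$

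For the same $v$, (10) gives

$$\partial_v\Phi=(\mu_v-|y_v|)_+-(s_v-|y_v|)_++\partial_vP+\chi_v,\qquad\chi_v\triangleq-\sum_{w:\,s_w>0}\varphi_s(y_w,s_w)\,\partial_vs_w.\tag{14}$$

Since $s_v\le\mu_v$, it follows that

$$a_v=-\max\{b_j,s_v\}+\partial_vP+\chi_v.\tag{15}$$

Finally, for any literal $v$, let $p_v$ be defined like $p$ but with the maximum restricted to the clauses containing $v$. If there are none, put $p_v=0$. By (4) and (5),

$$y_v\,\partial_vP\ge0,\qquad\partial_vP=0\ \text{ if }y_v=0,\qquad\partial_vP\le\beta p_v.\tag{16}$$

**Lemma 2:** We have $|\chi_v|\le b/(2(1+\beta)^2)$. Moreover, there is a $K$, depending only on $m$ and $\mathcal C$, such that

$$\|a\|+\|\nabla_\mu\Phi\|\le Kr,\tag{17}$$

$$\|\nabla_y\Phi-\nabla P\|+\|\nabla_\mu\Phi\|\le K\|\mu\|,\tag{18}$$

$$|y_j\,\partial_j\Phi|\le K(\|\mu\|+r)\,r\qquad\forall j.\tag{19}$$

**Proof:** Where $\sigma_C>0$, its partial derivatives have modulus at most one, and $|(y_j+\mu_j)\partial_j\sigma_C|\le\sigma_C$. Hence, by (4), where $s_w>0$ its partial derivatives have modulus at most $\epsilon$, and $|(y_j+\mu_j)\partial_js_w|\le s_w$. In particular,

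$$|y_j\,\partial_js_w|\le2\epsilon\|\mu\|.\tag{20}$$

By (10), $\varphi_s(y_w,s_w)$ and $\varphi_s(y_w,\mu_w)$ have modulus at most $b$. This gives $\|\nabla_\mu\Phi\|\le Kb$. Also, $\partial_js_w$ vanishes unless $w$ lies in a clause containing $j$ or $-j$, and there are at most $2k\ell$ such literals. Thus $|\chi_v|\le2k\ell\epsilon b$, which is the first assertion. Now (17) and (18) follow from (14)-(16).

For (19), multiply (14) by $y_v$. The difference of the first two terms of (14) is at most $|\mu_j|$, and it vanishes unless $|y_j|=b_j$. So it contributes at most $\|\mu\|b$. By (16) and Euler's identity, $0\le y_v\partial_vP\le2P\le Kp^2$. By (20), $|y_v\chi_v|\le K\|\mu\|b$. □

The next lemma is the reason for the form of $s_v$.

**Lemma 3:** For all $(y,\mu)$, $\ \|a\|\ge r/(2(1+\beta)^2)$.

**Proof:** Let $\alpha$ be the largest of the numbers $|a_v-\chi_v|$ in (15). By Lemma 2 it suffices to show that $r\le(1+\beta)^2\alpha$. For $v=\pm j$ with $\mu_v\ge0$, (15) and (16) give

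$$\max\{b_j,s_v\}\le\alpha+\beta p_v,\qquad\text{and}\qquad b_j\le\alpha\ \text{ if }y_v\le0.\tag{21}$$

Suppose that $s_v>0$, and let $C\ni v$ be a clause violated by $y$. Since $\sigma_C>0$, some $w\in C$ satisfies $0<y_w<-\mu_w$. The second part of (21), applied to $-w$, gives $y_w\le\alpha$. Hence $p_v\le\alpha$, and the first part of (21) yields

$$s\le(1+\beta)\alpha.$$

Next suppose that $p>0$. Choose a clause attaining $p$, and in it a literal $v=\pm j$ with $y_v=p$. By (4), $\partial_vP\ge2k^2(p/\sqrt k)^4/p^3=2p$. Since $b_j\le p$, formula (15), for $v$ or for $-v$, gives $2p\le\alpha+p+s$. Thus

$$p\le(2+\beta)\alpha.$$

Finally, (21) gives $b\le\alpha+\beta p\le(1+\beta)^2\alpha$. As $\beta\ge2$, the three bounds prove the claim. □

The following estimate is obtained, as in [3], by multiplying the gradient by $J$.

**Lemma 4:** For every regular $\hat x$ there exist a neighborhood $N$ of $\hat x$ and $\kappa,\hat c>0$ such that

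$$\|\nabla_xF(x,c)\|\ge\kappa\,c\,r\qquad\forall x\in N,\ \forall c\ge\hat c.\tag{22}$$

**Proof:** Let $x\to\hat x$ and $c\to\infty$, so that $\mu\to0$.

If $\hat x\notin X$, then by (18), $c^{-1}\nabla_xF\to\nabla(P\circ g)(\hat x)\ne0$, while $r$ stays bounded. This gives (22).

If $\hat x\in X$, then $r\to0$. By (6) and (8),

$$J(\nabla f+J^T\lambda)=-G\lambda=cGa-cG\nabla_y\Phi.$$

Hence (11) gives

$$\frac1cJ\nabla_xF=Ma-G\nabla_y\Phi+\frac1cJ\Big(\frac{\partial\lambda}{\partial x}\Big)^T\nabla_\mu\Phi.$$

By Proposition 1 and Lemma 3, $\|Ma\|$ is at least a fixed positive multiple of $r$. By (19) and (17), the other two terms have norm at most a fixed multiple of $(\|\mu\|+r+1/c)\,r$. Since $J$ is bounded near $\hat x$, (22) follows. □

**Corollary:** The regular points form an open set.

**Proof:** Condition (i) of Definition 2 is open. Dividing (22) by $c$ and letting $c\to\infty$ gives $\|\nabla(P\circ g)\|\ge\kappa p$ on $N$, which implies condition (ii) there. □

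**Theorem 1:** Let $S$ be a compact set of regular points.

(i) At every T-point in $S$, $\nabla_xF=0$ and $F=f$ for all $c>0$.

(ii) There is a $\hat c$ such that, for all $c\ge\hat c$, $t(\cdot,c)\le0$ on $S$, and the stationary points of $F(\cdot,c)$ in $S$ are exactly the T-points in $S$.

(iii) If the iterates of the Algorithm stay in $S$, the penalty is increased only finitely often. If the Algorithm stops, its last iterate is a T-point. Otherwise every accumulation point is a T-point.

**Proof:** Part (i) follows from (11), (12), (13) and (17).

Suppose that $x\in S$, $\nabla_xF(x,c)=0$ and $t(x,c)\le0$. Then $a=0$, so $r=0$ by Lemma 3 and $\nabla_\mu\Phi=0$ by (17). By (11) and (12), $x$ is a T-point.

By compactness, (22) holds on $S$ with common constants. With (17) this gives $t\le(K^2/c-\kappa^2c^2)r^2$, which is nonpositive for large $c$. This proves (ii).

In (iii), the penalty is therefore eventually equal to some $c$, and from then on $t(x^i,c)\le0$. A last iterate or an accumulation point is stationary for $F(\cdot,c)$, and satisfies $t\le0$ by continuity. Hence it is a T-point. □

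## 4. LOCAL AND GLOBAL MINIMIZERS

For the function of [6] one has $F\le f$ on $X$. This inequality fails here, so the comparison of minimizers needs two further lemmas.

**Lemma 5:** For every $(y,\mu)$ there is a $d$ with $y-d\in D$, $\|d\|_\infty\le r$ and

$$\Phi(y,\mu)\ge\langle\mu,d\rangle+\tfrac12\|d\|^2.$$

**Proof:** Begin with $d_j=\operatorname{sgn}(y_j)b_j$ if $y_j\mu_j<0$, and $d_j=0$ otherwise. By (13), $\Phi_j\ge\mu_jd_j+\frac12d_j^2$.

Consider each clause $C$ violated by this vector $y-d$. For all $w\in C$ we have $y_w>0$ and $y_w+\mu_w>0$. Hence $\sigma_C=0$, and $s_w=0$ for all $w\in C$. Select a literal $v=\pm j$ in $C$ with the least $y_v$, and reset $d_j$ to $y_j$. After all these changes, $y-d\in D$ and $\|d\|_\infty\le\max\{b,p\}$.

For a selected literal with $\mu_v\ge0$, we have $\Phi_j=\varphi(y_v,\mu_v)\ge\mu_vy_v-\frac12y_v^2$. If $\mu_v<0$, then $\Phi_j\ge\mu_vy_v$ by (13). By (4), the term of $P$ belonging to $C$ is at least $y_v^2$. In both cases, this term and $\Phi_j$ together are at least $\mu_jd_j+\frac12d_j^2$. Each clause selects only one literal, so summation proves the lemma. □

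**Lemma 6:** Let $S$ be a compact set of regular points. There exist $\delta,K>0$, with $K\delta\le\frac12$, such that for all $x\in S$ and $\|d\|\le\delta$ there is an $x'$ satisfying

$$\|x'-x\|\le K\|d\|,\qquad f(x')\le f(x)+\langle\lambda(x),d\rangle+K\|d\|^2,$$

$$g_j(x')=(1+\theta_j)\big(g_j(x)-d_j\big),\qquad|\theta_j|\le K\|d\|\quad\forall j.$$

In particular, $x'\in X$ if $g(x)-d\in D$.

**Proof:** Put $y'=g(x)-d$ and

$$\Gamma(z)\triangleq y'+\operatorname{diag}\big((y_j')^2\big)z-g\big(x-J(x)^Tz\big).$$

Then $\Gamma(0)=-d$ and $\Gamma'(z)=M(x)+O(\|d\|+\|z\|)$, uniformly on $S$. For small $d$, the map $z\mapsto z-M(x)^{-1}\Gamma(z)$ is therefore a contraction of the ball $\|z\|\le2\|M(x)^{-1}\|\,\|d\|$ into itself. Its fixed point satisfies $z=M(x)^{-1}d+O(\|d\|^2)$.

Let $x'=x-J(x)^Tz$. Then $g_j(x')=(1+y_j'z_j)y_j'$, and by (6),

$$f(x')=f(x)-\langle J\nabla f,z\rangle+O(\|d\|^2)=f(x)+\langle\lambda(x),d\rangle+O(\|d\|^2).\qquad\square$$

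**Theorem 2:** Let $S$ be a compact set of regular points. There is a $\hat c$ such that the following hold for all $c\ge\hat c$.

(i) If $\bar x\in S$ is a T-point but is not strongly stationary, there are feasible points $x\ne\bar x$, arbitrarily near $\bar x$, with $F(x,c)\le F(\bar x,c)-\|x-\bar x\|^2$.

(ii) A point of $S$ is a local minimizer of $F(\cdot,c)$ if and only if it is a local solution of (1).

(iii) If $S$ contains a global solution of (1), the minimizers of $F(\cdot,c)$ over $S$ are exactly the global solutions in $S$.

**Proof:** Choose a compact neighborhood $S'$ of $S$ consisting of regular points. Let $\delta,K$ be the constants of Lemma 6 for $S'$, and let $L$ bound $\|\partial\lambda/\partial x\|$ on $S'$. We take $c\ge1$, and at least as large as in Theorem 1(ii). All further lower bounds on $c$ will be independent of the point considered.

(i) Let $\bar x\in S$ be weakly but not strongly stationary, with multiplier $\bar\lambda$. Some literal $v$ with $\bar\lambda_v>0$ then satisfies $g(\bar x)+\tau e_v\in D$ for $\tau>0$. Lemma 6, with $d=-\tau e_v$, gives feasible points $x_\tau\ne\bar x$ such that

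$$\|x_\tau-\bar x\|\le K\tau,\qquad f(x_\tau)\le f(\bar x)-\tau\bar\lambda_v+K\tau^2.\tag{23}$$

For fixed $c$ and small $\tau$, we have $\tau/2\le g_v(x_\tau)<\lambda_v(x_\tau)/c$. By (13), the term with $j=|v|$ satisfies

$$c\,\Phi_j\le\lambda_v(x_\tau)g_v(x_\tau)-\tfrac c2g_v(x_\tau)^2\le\tau\bar\lambda_v+K_1\tau^2-\tfrac c8\tau^2.$$

Here and below, $K_1$ does not depend on $\bar x$ or $c$. For any other $j$, either $g_j(x_\tau)=0$ and $\Phi_j=0$, or $\bar\lambda_j=0$ and $c\Phi_j\le\lambda_j(x_\tau)^2/(2c)\le K_1\tau^2$. Since $P=0$ on $D$,

$$F(x_\tau,c)\le f(\bar x)+(K+mK_1-c/8)\tau^2.$$

For large $c$ this proves (i).

(ii) Let $\bar x\in S$ be a local solution. It minimizes $f$ locally on the manifold defined by the constraints that vanish at $\bar x$, so it is weakly stationary. By (23) it is strongly stationary, and hence a T-point.

For $x\in S'$ with $\sqrt m\,r\le\delta$, Lemmas 5 and 6 give a feasible $x'$ with

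$$F(x,c)\ge f(x')+(c/2-K)\|d\|^2,\qquad\|x'-x\|\le K\|d\|\le K\sqrt m\,r.\tag{24}$$

Let $c>2K$. As $x\to\bar x$ we have $r\to0$, and so $x'\to\bar x$. Thus $F(x,c)\ge f(\bar x)=F(\bar x,c)$ near $\bar x$.

Conversely, let $\bar x\in S$ be a local minimizer of $F(\cdot,c)$, where $c\ge\max\{4L^2,K^2\}$. By Theorem 1 and part (i), $\bar x$ is strongly stationary and $F(\bar x,c)=f(\bar x)$. Define $\nu(x)$ by $\nu_j=\lambda_j(x)$ if $\lambda_j(x)g_j(x)>0$, and $\nu_j=0$ otherwise.

If $\lambda_v(\bar x)>0$, strong stationarity forces $g_v(x)\le0$ at all feasible $x$ near $\bar x$. At such $x$, therefore, $\nu_j(x)\ne0$ only if $\lambda_j(\bar x)=0$. Using (13), we obtain a closed ball $B\subset S'$ about $\bar x$, of radius $\rho$, such that

$$f(\bar x)\le F(x,c)\le f(x)+\frac{\|\nu(x)\|^2}{2c},\qquad\|\nu(x)\|\le L\|x-\bar x\|\qquad\forall x\in X\cap B.\tag{25}$$

Suppose that some $\tilde x\in X$ with $\|\tilde x-\bar x\|<\rho/2$ has $f(\tilde x)<f(\bar x)$. Let $x$ minimize $f+\frac12\|\cdot-\tilde x\|^2$ over $X\cap B$. The minimum is less than $f(\bar x)$, so (25) gives

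$$\|x-\tilde x\|^2<\|\nu(x)\|^2/c.\tag{26}$$

In particular $\|x-\tilde x\|\le\frac12\|x-\bar x\|$, and hence $x$ is interior to $B$.

For $\tau>0$, the vector $g(x)+\tau\nu(x)$ has the same signs as $g(x)$. Thus Lemma 6, with $d=-\tau\nu(x)$, yields feasible competitors for $x$. Minimality gives

$$0\le-\tau\|\nu(x)\|^2+K\tau\|\nu(x)\|\,\|x-\tilde x\|+O(\tau^2).$$

So $\|\nu(x)\|\le K\|x-\tilde x\|$, which contradicts (26). Hence $\bar x$ is a local solution.

(iii) Let $f^*$ be the optimal value. Global solutions in $S$ are T-points, so $F=f^*$ there. Let $x\in S$. If $\sqrt m\,r\le\delta$, then (24) gives $F(x,c)\ge f^*$. Equality forces $d=0$, and then $x=x'$ is a global solution.

If $\sqrt m\,r>\delta$ and $c$ is large, then $r=p$, because $b,s\le\|\lambda(x)\|/c$. Since $P\ge p^2$, (13) gives

$$F(x,c)\ge f(x)-\frac{\|\lambda(x)\|^2}{2c}+\frac{c\,\delta^2}{m}.$$

This exceeds $f^*$ for large $c$, uniformly on $S$. □

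## 5. STATIONARY POINTS WHICH CANNOT BE REMOVED

One might hope for a differentiable exact penalty function with fewer stationary points, for example only the strongly stationary ones. We now show that for the usual classes of constraints, nondegenerate T-points cannot in general be left out.

**Definition 3:** The family $\mathcal C$ is *matroidal* if, for every set $W$ containing exactly one literal from each pair $j,-j$, the clauses contained in $W$ are the circuits of a matroid on $W$. □

Every family in the table of Section 2 is matroidal, since its clauses within one $W$ are pairwise disjoint. The conditions "at most $q$ of the $g_j$ are positive" and "at most $q$ of the $g_j$ are nonzero" give uniform matroids, up to coloops, and are also matroidal. So is any conjunction of such conditions on disjoint groups of components of $g$.

**Definition 4:** Let $X$ be compact, and let $U$ be a bounded open neighborhood of $X$. Functions $F_i$, continuous on $\bar U$ and of class $C^1$ on $U$, form a *penalty sequence* if

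(a) $F_i\to f$ uniformly on $X$;

(b) $\liminf_i\,\inf_{\bar U}(F_i-f)\ge0$;

(c) $F_i\to\infty$ uniformly on compact subsets of $\bar U\setminus X$.

The sequence is *exact* if, for large $i$, each stationary point of $F_i$ in $U$ is weakly stationary for (1), and $F_i=f$ there. □

No particular formula for $F_i$ is assumed. If $X$ is compact and consists of regular points, and $c_i\to\infty$, then $F(\cdot,c_i)$ is an exact penalty sequence for small $U$. This follows from (13), the Corollary and Theorem 1.

We call a T-point $\bar x$ *nondegenerate* if it satisfies the analogue of Assumption 3 of [6]. That is, $\bar\lambda_j\ne0$ whenever $g_j(\bar x)=0$, and the Hessian of $f+\langle\bar\lambda,g\rangle$ is nonsingular as a quadratic form on the subspace orthogonal to the gradients of these $g_j$.

The following fact is known [1]. We include the short proof.

**Lemma 7:** Let $\mathcal M$ be a matroid without coloops on a finite set $E$. For $q\ge0$, let

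$$Y\triangleq\{y\in\mathbb R^E_+\mid\operatorname{supp}y\text{ is independent}\}\times\mathbb R^q.$$

Then the singular homology $H_*(Y,Y\setminus\{0\})$ is not zero.

**Proof:** Up to a shift of degree, this is the reduced homology of the complex of independent sets. So it suffices to show that

$$\zeta(\mathcal M)\triangleq\sum_{I\text{ independent}}(-1)^{\operatorname{rank}\mathcal M-|I|}\ne0.$$

For a matroid with a coloop, $\zeta=0$. For one of rank zero, $\zeta=1$. Any other matroid has an element $j$ that is neither a loop nor a coloop, and then $\zeta(\mathcal M)=\zeta(\mathcal M\setminus j)+\zeta(\mathcal M/j)$. Contraction creates no coloops. By induction, $\zeta\ge0$ always, and $\zeta>0$ when there is no coloop. □

**Theorem 3:** Suppose that $\mathcal C$ is matroidal, and that $X$ is compact and consists of regular points. Let $\bar x$ be a nondegenerate T-point, and let $\{F_i\}$ be any penalty sequence.

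(i) For large $i$ there are stationary points $x^i\in U$ of $F_i$ such that $F_i(x^i)\to f(\bar x)$.

(ii) If the sequence is exact, and $\bar x$ is the only weakly stationary point with the value $f(\bar x)$, then $\nabla F_i(\bar x)=0$ for all large $i$.

**Proof:** We may assume that $f(\bar x)=0$. After changing the signs of some $g_j$, and of the corresponding literals, we may also assume that $g_j(\bar x)+\bar\lambda_j>0$ for all $j$.

Consider the matroid on $W=\{1,\dots,m\}$. The set $I=\{j\mid g_j(\bar x)>0\}$ is independent, because $\bar x$ is feasible. By (3), every element of $E=W\setminus I$ lies in a circuit. Hence the matroid $\mathcal M$ on $E$ obtained by contracting $I$ has no coloop.

By regularity and nondegeneracy, there are $C^2$ coordinates $(y,z,z')$ centered at $\bar x$, with $y=(g_j)_{j\in E}$, in which

$$f=-\sum_{j\in E}\bar\lambda_jy_j-\|z\|^2+\|z'\|^2+o\big(\|y\|+\|z\|^2+\|z'\|^2\big).$$

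Let $Y$ be the cone of Lemma 7, with $q=\dim z$. For a small closed coordinate ball $B$, put

$$Q_-\triangleq\{(y,z,0)\in B\mid(y,z)\in Y\},\qquad Q_+\triangleq\{(y,0,z')\in B\mid y\le0\}.$$

Then $Q_-\subset X$. Moreover, $f<0$ on $Q_-\setminus\{\bar x\}$ and $f>0$ on $Q_+\setminus\{\bar x\}$. Let $\eta>0$ be so small that $|f|>2\eta$ on $(Q_-\cup Q_+)\cap\partial B$, and put $X'=\{x\in X\mid f(x)\le2\eta\}$.

We claim that the inclusion

$$(Q_-,\,Q_-\cap\partial B)\to(X',\,X'\setminus Q_+)\tag{27}$$

is not zero in homology. The set $X'\cap Q_+$ is a compact subset of the interior of $B$, so by excision we may replace $X'$ by $X'\cap B$. The map $(y,z,z')\mapsto(y_+,z)$ sends the resulting pair into $(Y,Y\setminus\{0\})$. Its composition with (27) identifies $Q_-$ with a ball in the cone $Y$, and therefore induces an isomorphism. Lemma 7 proves the claim.

Near each of its points, $X$ is homeomorphic to a neighborhood of the vertex of a cone, by regularity. Being compact and locally contractible, $X$ is the image of a retraction $\pi$ defined on a neighborhood of $X$ [8, Theorem A.7]. Let $N_i=\{x\in\bar U\mid F_i(x)\le\eta\}$. By Definition 4, for large $i$ the compact set $N_i$ lies in $U$ and in the domain of $\pi$, and

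$$F_i\le f+\eta\ \text{ on }X,\qquad f\circ\pi\le F_i+\eta\ \text{ on }N_i.\tag{28}$$

In particular $Q_-\subset N_i$.

Suppose that such an $F_i$ has no stationary point in $N_i\cap\{F_i\ge-2\eta\}$. A partition of unity gives a smooth vector field, with compact support in $U$, along which the derivative of $F_i$ is nonpositive everywhere and at most $-1$ on that set. Its flow $\psi_\tau$ preserves $N_i$ for $\tau\ge0$, and $F_i\circ\psi_{3\eta}\le-2\eta$ on $N_i$. By (28), the maps $\gamma_\tau=\pi\circ\psi_\tau$ satisfy

$$\gamma_0(x)=x,\qquad f(\gamma_\tau(x))\le f(x)+2\eta,\qquad f(\gamma_{3\eta}(x))\le-\eta\qquad\forall x\in Q_-.$$

Since $f\ge0$ on $Q_+$, they form a homotopy of pairs from (27) to a map into $X'\setminus Q_+$. This contradicts the claim.

Thus, for every small $\eta$ and all large $i$, $F_i$ has a stationary value in $[-2\eta,\eta]$. This proves (i).

Under the hypotheses of (ii), the points $x^i$ are weakly stationary and $f(x^i)\to f(\bar x)$. By Proposition 1, the weakly stationary points form a compact set, so $x^i\to\bar x$. For large $i$ we then have $\lambda_j(x^i)\ne0$, and hence $g_j(x^i)=0$, for all $j\in E$. Also $\lambda_j(x^i)=0$ for $j\in I$. So $x^i$ is a critical point of $f$ on the manifold $y=0$. By nondegeneracy, $\bar x$ is an isolated critical point there. Hence $x^i=\bar x$ for large $i$. □

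For example, add the constraint $x_1+x_2\le3$ to the problem in the Introduction. The origin is then stationary for all late members of every exact penalty sequence, although both feasible directions from it are descent directions for $f$.

## 6. CONCLUSION

The multiplier formula and the form of the test in [6] carry over to arbitrary and/or combinations of constraints, once the augmented Lagrangian is replaced by (9). On compact sets of regular points, a finite penalty gives a continuously differentiable function whose local minimizers are the local solutions and whose stationary points are the T-points. Under the hypotheses of Theorem 3, no differentiable exact penalty sequence can omit a T-point.

Two questions remain. For families that are not matroidal, Theorems 1 and 2 hold, but we have not determined the smallest possible stationary set. Also, formula (8) runs through the whole list of clauses. This list is short for the constraints in the table, but can be exponentially long for cardinality constraints, where a more compact formula is desirable.
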